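# Overcrowding and Family Sizes in Binary Branching Diffusions with Immigration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider subcritical binary branching diffusions in equilibrium, fed by immigration with a continuous, compactly supported density. We ask how unlikely it is to find $n$ particles in a given set, and how such a crowd is divided among the families of the immigrants. For Brownian particles with constant rates in dimension $d\le5$ and a bounded set of positive measure, the probability is asymptotic to $Cn^{\theta-1}s^{-n}$, and the family proportions converge to the Poisson–Dirichlet law with parameter $\theta$. This parameter is computed from the ground state of $\Delta Q-Q+Q^2=0$. It is explicit on the line, and it is the same for concentric balls. For balls in dimension $d\ge6$ both statements fail for every $\theta>0$, and along a subsequence one family makes up almost the whole crowd. With a slowly varying factor in place of $C$, we also treat two models with position-dependent rates: Brownian particles in dimension $d\le5$ which breed only in a bounded region, and, under an eigenfunction condition, the total population of recurrent particles on the line with a fixed reproduction law.

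*Key words:* branching diffusions, ground state, invariant measure, Pick function, Poisson–Dirichlet distribution

## 1. Introduction

A population which cannot sustain itself but is fed from outside is a standard description of a rare mutant gene (see Sawyer, 1976), or of an infection which is repeatedly imported. Such a population is usually small. When a large cluster is found, one would like to know how surprising this is, and whether it points to one introduction or to several.

Without spatial structure the answer is classical. In the linear birth and death process with birth rate $\beta$ and immigration rate $c$, the equilibrium size is negative binomial with index $\theta=c/\beta$ (Kendall, 1948). Given the size, the partition into families follows the sampling formula of Ewens (1972) with the same $\theta$; see also Tavaré (1987). In a large population the family proportions thus approach the Poisson–Dirichlet law $\mathrm{PD}(\theta)$ of Kingman (1975).

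Less is known for particles moving in space. In order to estimate a position-dependent branching rate, Höpfner *et al.* (2002) need to control the number of particles under the invariant law. They note its exponential tail for constant rates (their example 1), and bound the general case by a constant-rate system (their theorem 4(a)). Hammer *et al.* (2019, th. 2.1.3) obtain polynomial moments in a more general model. Large deviations on a logarithmic scale are available for occupation times of critical systems (Deuschel & Rosen, 1998), and for an unusually small local mass in supercritical ones (Öz, 2020). We are not aware of exact tail asymptotics for local counts or for position-dependent rates in the stationary model, nor of any result on the families which form a crowd.

### 1.1. Branching diffusions with immigration

We use the model of Höpfner *et al.* (2002), with binary reproduction and in any dimension.

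1. Each particle follows its own copy of a diffusion $d\xi_t=b(\xi_t)dt+\sigma(\xi_t)dW_t$ in $\mathbb R^d$.
2. A particle at $x$ dies at rate $\kappa(x)$. It leaves two children at $x$ with probability $p_2(x)$, and none with probability $p_0(x)=1-p_2(x)$.
3. Immigrants arrive according to a Poisson random measure with intensity $dt\,\pi(dx)$.

An immigrant together with its descendants is called a *family*.

### 1.2. Objectives

Our question is whether the Ewens picture survives in space and, if it does, what replaces $c/\beta$.

The generating function of the number of particles solves a semilinear heat equation. At the radius of convergence, the solution is on the threshold between decay and blow-up. In the settings of theorems 1 and 3 below it settles at an unstable steady state $Q$, and the Poisson–Dirichlet limit holds with
$$\theta=\pi(Q)/\lambda ,$$
where $\lambda$ is the rate of instability of $Q$. For local counts of homogeneous branching Brownian motion, the limit holds precisely in the dimensions in which a ground state exists. Steady states of this kind are familiar in physics as critical droplets (Langer, 1967).

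### 1.3. Organization of the paper

Section 2 contains the assumptions and the main results (theorems 1–3). In section 3 we develop tools which hold for any motion and any rates. In particular, the number of members of a family in a set, given that it is positive, is always a mixture of geometric variables (theorem 4). This turns asymptotics of generating functions on the real axis into local limit theorems. The main results are proved in section 4, and three lemmata on the heat equation are proved in the appendix.

## 2. Setting and main results

### 2.1. The stationary population

Write $\varrho=2p_2$ for the reproduction mean, and put
$$\alpha=\kappa(1-\varrho),\qquad \beta=\kappa p_2,\qquad \alpha_0=\inf\alpha .$$
Thus $\alpha$ is the net death rate and $\beta$ the birth rate. The first three assumptions are in force throughout.

**Assumption 1**

*The coefficients $b$ and $\sigma$ are globally Lipschitz.*

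**Assumption 2**

*The functions $\kappa$ and $p_2$ are continuous, $0<\inf\kappa\le\sup\kappa<\infty$, and $\sup\varrho<1$.*

**Assumption 3**

*The measure $\pi$ has total mass $c>0$ and a continuous density $r$ with compact support.*

Under $P_x$, let $Z_t(B)$ be the number of members in a Borel set $B$ of a family of age $t$ founded at $x$. We have $E_xZ_t(\mathbb R^d)\le e^{-\alpha_0t}$. Letting immigrants arrive on the whole time axis gives the stationary process. Its configuration at time 0 has the invariant law $m$. Let $N$ be the number of particles in $B$ at time 0. For $k\ge1$, the numbers of families with exactly $k$ members in $B$ are independent Poisson variables with means
$$\nu_k=\int_0^\infty\!\!\int P_x(Z_t(B)=k)\,\pi(dx)\,dt. \tag{1}$$
Let $s_*$ be the radius of convergence of $\sum\nu_ks^k$, which is also that of $Es^N$.

For $\theta>0$, we say that $B$ has *property* $\mathrm E(\theta)$ if $1<s_*<\infty$ and, as $n\to\infty$:

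(i) $\nu_n\sim\theta n^{-1}s_*^{-n}$;

(ii) $P(N=n)\sim\ell(n)\,n^{\theta-1}s_*^{-n}$ for a positive slowly varying function $\ell$;

(iii) given $N=n$, the sizes of the families in $B$, ranked and divided by $n$, converge in law to $\mathrm{PD}(\theta)$.

Recall that $\mathrm{PD}(\theta)$ is the law of the ranked sequence $U_1,(1-U_1)U_2,\dots$, where the $U_i$ are i.i.d. with density $\theta(1-u)^{\theta-1}$ on $(0,1)$.

### 2.2. Further assumptions

The next assumption is used for local counts.

**Assumption 4**

*The motion is standard Brownian motion, and $B$ is bounded with positive Lebesgue measure. Moreover, either*

*(a) $\alpha$ and $\beta$ are positive constants, or*

*(b) $\beta$ has compact support and is not identically zero.*

The last assumption is used for the total population. Put $T_tf(x)=E_x[f(\xi_t)\exp\int_0^t\alpha(\xi_u)du]$.

**Assumption 5**

*We have $d=1$ and $\sigma>0$, the motion is recurrent with speed measure $\mu$, and $p_2$ is a positive constant. There are $\lambda\in\mathbb R$ and a continuous function $\psi>0$ in $L^1(\mu)\cap L^3(\mu)$ such that $T_t\psi=e^{\lambda t}\psi$ for all $t\geq0$.*

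### 2.3. Main results

For $d\le5$, the equation $\Delta Q-Q+Q^2=0$ has a positive radial solution $Q_d$ vanishing at infinity. Every positive solution vanishing at infinity is a translate of it (Gidas *et al.*, 1981; Kwong, 1989). The kernel of $\Delta-1+2Q_d$ in $L^2$ is spanned by the partial derivatives of $Q_d$ (see Chang *et al.*, 2007). Let $\lambda_d$ be the largest eigenvalue of this operator.

**Theorem 1**

*Grant assumption 4 and let $d\le5$.*

*(a) There is a strictly positive solution $Q\in H^1\cap C_0$ of*
$$\tfrac12\Delta Q-\alpha Q+\beta Q^2=0 \tag{2}$$
*such that $B$ has property $\mathrm E(\theta)$ with $\theta=\pi(Q)/\lambda$. Here $\lambda>0$ is the largest eigenvalue of $\frac12\Delta-\alpha+2\beta Q$.*

*(b) Under assumption 4(a), $\ell$ can be taken constant, and there is a point $x_B$ such that*
$$\theta=\frac1{\beta\lambda_d}\int Q_d\big(\sqrt{2\alpha}\,(x-x_B)\big)\,\pi(dx).$$
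*If $B$ is symmetric about a point, then $x_B$ is this point. For $d=1$,*
$$\theta=\frac6{5\beta}\int\operatorname{sech}^2\!\big(\sqrt{\alpha/2}\,(x-x_B)\big)\,\pi(dx). \tag{3}$$

The restriction on the dimension is sharp.

**Theorem 2**

*Grant assumption 4(a). Let $d\ge7$, or let $d=6$ and $B$ be a ball. Then $1<s_*<\infty$ and $Es_*^N<\infty$. Along some sequence $n\to\infty$, the proportion of the largest family in $B$, given $N=n$, tends to 1 in probability. In particular, none of (i)–(iii) holds for any $\theta>0$.*

For $B=\mathbb R$, the probability $P(N=n)$ is the mass which $m$ gives to configurations of length $n$.

**Theorem 3**

*Grant assumption 5. Then $B=\mathbb R$ has property $\mathrm E(\theta)$ with*
$$s_*=\frac{p_0}{p_2},\qquad\theta=\frac{c\,(1-\varrho)}{p_2\,\lambda}.$$

*Example 1* (Subcritical branching Brownian motion). Take the process of example 1 in Höpfner *et al.* (2002), with $p_2>0$. The total population has the classical parameter $c/\beta$. By (3), all intervals $[-R,R]$ share one parameter, which in general is different, however large $R$ may be. If immigration is concentrated near 0, it is close to $\frac65\,c/\beta$. A crowd in the interval is then more diverse than an equally large total population.

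*Example 2* (Position-dependent branching rates). Let $p_2>0$ be constant. For ergodic Ornstein–Uhlenbeck motion, assumption 5 holds for every $\kappa$. Indeed, the generator of $(T_t)$ has compact resolvent in $L^2(\mu)$, hence a positive top eigenfunction, and this lies in $L^3(\mu)$ by hypercontractivity. For Brownian motion, the assumption holds if $\kappa$ is non-constant and equals $\inf\kappa$ outside a compact set, since a one-dimensional potential well has an exponentially decaying ground state.

*Remark 1.* In theorem 3, neither the motion nor $\kappa$ affects the geometric rate. The proof gives $\lambda=\mu(\alpha\psi)/\mu(\psi)$. For non-constant $\kappa$ we therefore have $\theta<c/(p_2\inf\kappa)$. The comparison with the constant rate $\inf\kappa$ in Höpfner *et al.* (2002, th. 4(a)) then has the right geometric rate, and loses a power of $n$ which theorem 3 identifies.

## 3. Probabilistic tools

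### 3.1. The generating function and mixtures of geometric laws

Let $A$ and $(P_t)$ be the generator and the semigroup of $\xi$, and let $(P_t^\alpha)$ be the semigroup with killing at rate $\alpha$. For $z\in\mathbb C$ consider
$$\partial_tv=Av-\alpha v+\beta v^2,\qquad v_0=z1_B, \tag{4}$$
in the mild form
$$v_t=P_t^\alpha v_0+\int_0^tP^\alpha_{t-u}(\beta v_u^2)\,du. \tag{5}$$
By the contraction principle there is a unique solution $v^z$, locally bounded in time, up to the time at which its sup norm explodes. The set of $z$ for which it exists on $[0,t]$ is open, and $v_t^z(x)$ is holomorphic in $z$ there.

We shall often use the Feynman–Kac formula. A bounded solution of $\partial_tw=Aw+V_tw$, with bounded *potential* $V$, satisfies
$$w_t(x)=E_x\Big[w_0(\xi_t)\exp\int_0^tV_{t-u}(\xi_u)\,du\Big]. \tag{6}$$
Applied to differences, this gives the comparison principle for real solutions of (5). Fix $\delta_0>0$ with $\delta_0\|\beta\|_\infty\le\alpha_0/2$. By comparison,
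$$0\le v_0\le\delta_0\quad\Longrightarrow\quad0\le v_t\le\delta_0e^{-\alpha_0t/2}. \tag{7}$$

For $|1+z|\le1$, conditioning on the first branching event gives
$$v_t^z(x)=E_x(1+z)^{Z_t(B)}-1. \tag{8}$$
Hence the Taylor coefficients of $v_t^z(x)$ at $z=0$ are the binomial moments of $Z_t(B)$, and they obey the recursion obtained by expanding (5). For $z>0$ it follows, by monotone convergence, that the right side of (8) solves (5). By induction on its partial sums, it is the minimal non-negative solution. So it agrees with $v^z$ before explosion, and we use (8) to define $v^z\in[0,\infty]$ at all times when $z>0$. Put
$$\Phi(z)=\log E(1+z)^N=\sum_{k\ge1}\nu_k\big((1+z)^k-1\big)=\int_0^\infty\pi(v_t^z)\,dt,\qquad z\geq0.$$
Then $z_*:=s_*-1=\sup\{z:\Phi(z)<\infty\}$, and $z_*>0$ by (7).

**Theorem 4**

*For all $t$, $x$ and $B$ there is a finite measure $\chi$ on $[0,1]$ such that*
$$P_x(Z_t(B)=n)=\int y^{n-1}\chi(dy),\qquad n\ge1.$$
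*The sequence $(\nu_n)$ has a representation of the same kind. In particular, if $\nu_2>0$, then $s_*<\infty$ and $\nu_ns_*^n$ is non-increasing.*

The proof rests on an invariant disc for the complex equation. Invariant regions for the complex heat equation with quadratic non-linearity were used by Guo *et al.* (2013) to prove global existence.

**Lemma 1**

*Let $\operatorname{Im}z>0$ and $k=\operatorname{Im}z/|z|^2$. Then $v^z$ exists for all times, and $k|v^z|^2\le\operatorname{Im}v^z$.*

*Proof.* Fix $t$ before explosion and put $X_u=v^z_{t-u}(\xi_u)$, $0\le u\le t$. By (5) and the Markov property, $X$ has a bounded continuous version with $dX=(\alpha X-\beta X^2)du+dM$. Here $M$ is a complex martingale, and $\alpha,\beta$ are evaluated at $\xi_u$. Put
$$G(w)=\operatorname{Im}w-k|w|^2,\qquad V=2\beta\operatorname{Re}X-\alpha .$$
The derivative of $G$ at $X$ in the direction $\beta X^2-\alpha X$ equals $VG(X)+k\alpha|X|^2$. Since $G$ is concave, Itô's formula shows that $G(X_u)\exp\int_0^uV$ is a bounded supermartingale. Its terminal value is 0, because $G(0)=G(z)=0$. Hence $G(v_t^z(x))\ge0$. This implies $|v^z|\le1/k$, so there is no explosion. $\square$

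*Proof of theorem 4.* By lemma 1 and conjugation, $v^z$ is global for non-real $z$. For real $z\le0$, (6) gives first $v^z\le0$ and then $|v^z|\le|z|$. So $F(s)=v_t^{s-1}(x)-v_t^{-1}(x)$ is holomorphic on $\mathbb C\setminus[1,\infty)$ and real on $(-\infty,1)$. It vanishes at 0, and has non-negative imaginary part in the upper half-plane. Every such function has the form $\int_{[0,1]}s(1-ys)^{-1}\chi(dy)$ (Liu & Pego, 2016, th. 1). Comparison of coefficients in (8) gives the first assertion.

By Hausdorff's theorem, moment sequences on $[0,1]$ are exactly the completely monotone sequences. This property is preserved by the integration in (1). If $\nu_2>0$, the measure representing $(\nu_n)$ is not concentrated at 0. The maximum of its support is $1/s_*$, which gives the last assertion. $\square$

Lemma 1 also yields a pointwise version of a bound which Brezis *et al.* (1996) obtain from supersolutions.

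**Lemma 2**

*If $0<z<z_1$ and $v_t^{z_1}(x)<\infty$, then $v_t^z(x)\le zz_1/(z_1-z)$.*

*Proof.* The Taylor series $f$ of $\zeta\mapsto v_t^\zeta(x)$ at 0 converges for $|\zeta|<z_1$. It equals $v_t^\zeta(x)$ on the upper half of this disc. Letting $\operatorname{Im}\zeta\downarrow0$ in lemma 1 gives $f(\zeta)^2\le\zeta^2f'(\zeta)$ on $(0,z_1)$. Unless $f\equiv0$, integration gives $1/f(z)\ge1/z-1/z_1$. $\square$

### 3.2. From the generating function to the families

Suppose $s_*<\infty$, so that $\nu_2>0$ by theorem 4. Put $\hat\nu_n=\nu_ns_*^n$ and $q_n=P(N=n)s_*^n$. The passage from (i) to (ii) and (iii) in the next lemma belongs to the theory of logarithmic combinatorial structures (Arratia *et al.*, 2003). We include the short argument.

**Lemma 3**

*If $\varepsilon\Phi'(z_*-\varepsilon)\to\theta\in(0,\infty)$ as $\varepsilon\downarrow0$, then $B$ has property $\mathrm E(\theta)$, with*
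$$\ell(n)=n^{-\theta}\exp\{\Phi(z_*-s_*/n)\}/\Gamma(\theta).$$

*Proof.* The hypothesis says that $\sum n\hat\nu_nx^n\sim\theta/(1-x)$ as $x\uparrow1$. By Karamata's Tauberian theorem (Feller, 1971, XIII.5), $\sum_{k\le n}k\hat\nu_k\sim\theta n$. By theorem 4, $\hat\nu_k$ is non-increasing. Summing over $(1-\delta)n<k\le n$ and over $n<k\le(1+\delta)n$, and letting $\delta\downarrow0$, we get $n\hat\nu_n\to\theta$. This is (i).

By the hypothesis, $\ell$ is slowly varying. Since $\sum q_nx^n=\exp\Phi(z_*-s_*(1-x))$, Karamata's theorem gives $\Sigma_n:=q_0+\dots+q_n\sim n^\theta\ell(n)/\theta$. The compound Poisson recursion reads
$$nq_n=\sum_{k=1}^nk\hat\nu_k\,q_{n-k}.$$
It shows first that $q_n=O(\Sigma_n/n)$. So the terms with $k$ bounded contribute $o(\Sigma_n)$, and (i) gives $nq_n\sim\theta\Sigma_n$. This is (ii).

Given $N=n$, choose one of the $n$ particles uniformly. Its family has $k$ members in $B$ with probability $k\hat\nu_kq_{n-k}/(nq_n)$. The remaining family sizes then have the law of all family sizes given $N=n-k$. If $k/n\to u\in(0,1)$, then $n$ times this probability tends to $\theta(1-u)^{\theta-1}$. By Scheffé's lemma and induction, the proportions in size-biased order converge to $U_1,(1-U_1)U_2,\dots$. This implies convergence of the ranked proportions (Donnelly & Joyce, 1989). $\square$

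The next lemma is a lower-limit statement in the spirit of Rudin (1973).

**Lemma 4**

*Suppose $K:=\sum q_n<\infty$. Let $\omega_n$ be the probability, given $N=n$, that two particles drawn from $B$ with replacement belong to different families. Then $\liminf\omega_n=0$.*

*Proof.* By the Poisson structure,
$$n^2\omega_nq_n=\sum_{j,k\ge1,\ j+k\le n}j\hat\nu_j\,k\hat\nu_k\,q_{n-j-k},\qquad\hat\nu_j\le q_j/q_0 .$$
Suppose $\liminf\omega_n>0$, and put $G(y)=\sum_{n\le M}q_ne^{ny}$. With constants independent of $M$, we obtain
$$G''\le C+C(G')^2G\ \text{ on }[-1,1],\qquad G'(-1)\le C,\qquad G(0)\le K.$$
As long as $G\le K+1$, this gives $(\log(1+G'))'\le C(1+G')$. Integration from $-1$ then gives $G'\le C_1$, with $C_1\geq1$ independent of $M$. Hence $G(1/C_1)\le K+1$. Letting $M\to\infty$ shows that $Es^N<\infty$ for some $s>s_*$, a contradiction. $\square$

## 4. Proofs

### 4.1. Preliminaries

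In sections 4.1–4.3 we grant assumption 4, and fix $R$ with $B\subset\{|x|\le R\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$, and $\dot v=\partial_tv$. Put
$$D(f)=\int\big(\tfrac12|\nabla f|^2+\alpha f^2\big),\qquad\mathcal E(f)=\tfrac12D(f)-\tfrac13\int\beta f^3.$$
By parabolic regularity, a bounded solution of (4) is, for $t>0$, continuously differentiable in $L^2$ and continuous in $H^2$. It satisfies $\dot v=-\mathcal E'(v)$, and so
$$\frac d{dt}\mathcal E(v)=-\|\dot v\|^2,\qquad\langle v,\dot v\rangle=\tfrac12D(v)-3\mathcal E(v)=\tfrac13\int\beta v^3-2\mathcal E(v). \tag{9}$$

**Lemma 5**

*Let $0<z<z_*$. Then $v_t^z\le C_ze^{-\alpha_0t}P_t1_B$. Under assumption 4(a), $v_t^z(x)\le v_t^z(y)$ whenever $|x|\ge|y|+2R$. If in addition $B$ is a ball centred at 0, this holds whenever $|x|\ge|y|$.*

**Lemma 6**

*There are $t_0>0$, $R_1>R$ and $C$, independent of $z\in(0,z_*)$, with the following properties. On $[0,t_0]$, $v_t^z\le CP_t1_B$. For $t\ge t_0$,*
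$$0\le\mathcal E(v_t^z)\le C,\qquad\|v_t^z\|\le C,\qquad D(v_t^z)\le C(1+\|\dot v_t^z\|),$$
*and $\int_{t_0}^\infty\|\dot v_t^z\|^2dt\le C$. Finally, $\beta v_t^z\le\alpha_0/2$ on $\{|x|\ge R_1\}$ for all $t\geq0$.*

**Lemma 7**

*Let $d\le5$. Then $h:=v^{z_*}$ is bounded, and $h_t$ converges uniformly to a strictly positive solution $Q\in H^1\cap C_0$ of (2). Under assumption 4(a) the convergence is exponentially fast.*

The methods behind lemmata 6 and 7 are classical; see Cazenave & Lions (1984) and Quittner & Souplet (2019). For constant coefficients, convergence to a ground state goes back to Feireisl & Petzeltová (1997) and Cortázar *et al.* (1999). The appendix gives proofs in the form needed here.

### 4.2. Proof of theorem 1

Under assumption 4 we have $\nu_2>0$, so $z_*<\infty$. We verify the hypothesis of lemma 3 by following $v^{z_*-\varepsilon}$ as it approaches $Q$, leaves it and decays.

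(1) *The unstable direction.* Put $\mathcal L=\frac12\Delta-\alpha+2\beta Q$. As $\beta Q\in C_0$, its essential spectrum lies in $(-\infty,-\alpha_0]$. Also $\langle Q,\mathcal LQ\rangle=\int\beta Q^3>0$. So the top of its spectrum is a simple eigenvalue $\lambda>0$, with a positive eigenfunction $\psi\in C_0$, $\|\psi\|=1$. The rest of the spectrum lies below some $\lambda'<\lambda$.

Outside a large ball, $\beta Q\le\min(\lambda,\alpha_0/2)$. There the operator $\frac12\Delta-(\alpha-\beta Q)$ annihilates $Q$, and maps $\psi$ to $(\lambda-\beta Q)\psi\ge0$. The maximum principle gives $\psi\le CQ$.

(2) *The linearized equation.* Let $g$ solve the linear equation with potential $2\beta h_t-\alpha$ and $g_0=1_B$. Put
$$a_t=\langle g_t,\psi\rangle>0,\qquad\gamma_t=2\|\beta(h_t-Q)\|_\infty\to0 .$$
Since $g\ge0$,
$$|a_t'/a_t-\lambda|\le\gamma_t. \tag{10}$$
The function $f_t=g_t/a_t-\psi$ is orthogonal to $\psi$, and
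$$\tfrac12\tfrac d{dt}\|f_t\|^2\le(\lambda'-\lambda+2\gamma_t)\|f_t\|^2+\gamma_t\|f_t\| .$$
So $\|f_t\|\to0$. By (6), the ratio $g_{t+1}/e^{\mathcal L}g_t$ tends to 1 uniformly, and $e^{\mathcal L}$ maps $L^2$ boundedly into $L^\infty$. Hence $g_t/a_t\to\psi$ uniformly.

For small $\varepsilon$ let $\tau(\varepsilon)$ be the unique time with $\varepsilon a_{\tau(\varepsilon)}=1$. Fix $\eta>0$ and put $T=\tau(\varepsilon/\eta)$. As $\varepsilon\downarrow0$, (10) gives
$$\tau(\varepsilon)-T\to\frac1\lambda\log\frac1\eta,\qquad\|\varepsilon g_T-\eta\psi\|_\infty\to0,\qquad\varepsilon\int_0^T\|g_t\|_\infty dt\to\frac{\eta\|\psi\|_\infty}\lambda. \tag{11}$$

(3) *Up to time $T$.* Write $v=v^{z_*-\varepsilon}$ and $w=h-v\ge0$. Then $w$ solves the linear equation with potential $2\beta h-\alpha-\beta w$ and $w_0=\varepsilon1_B$. By (6), $w\le\varepsilon g$. Inserting this bound into the potential and using (11), we get for small $\varepsilon$
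$$e^{-C_1\eta}\,\varepsilon g_T\le w_T\le\varepsilon g_T,\qquad\int_0^T\pi(w_t)\,dt\le C_1\eta, \tag{12}$$
where $C_1$ does not depend on $\eta$.

(4) *After time $T$.* Let $S_t$ be the flow of (5) on bounded non-negative functions. Let $\mathcal O$ be the set of such $f$ for which $\|S_tf\|_\infty\to0$. By (7) and continuous dependence on the data, $\mathcal O$ is relatively open for the sup norm, and
$$J(f)=\int_0^\infty\pi(S_tf)\,dt$$
is finite and continuous on $\mathcal O$. It is also monotone.

Choose $\eta_0>0$ with $\eta_0\psi\le Q$ and $\eta_0\|\beta\psi\|_\infty\le\lambda/2$. For $0<\eta\le\eta_0$ put $Q^\eta=Q-\eta\psi$. Then
$$\tfrac12\Delta Q^\eta-\alpha Q^\eta+\beta(Q^\eta)^2=-\lambda\eta\psi+\beta\eta^2\psi^2\le-\tfrac12\lambda\eta\psi. \tag{13}$$
So $S_tQ^\eta$ decreases, uniformly by Dini's theorem, to a solution $U$ of (2) with $0\le U\le Q^\eta<Q$. Green's formula gives $\int\beta QU(Q-U)=0$. Hence $\beta U=0$, and then $U=0$ by (2). Thus $Q^\eta\in\mathcal O$.

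By (13), $t\mapsto Q^{\eta'\exp(\lambda t/2)}$ is a supersolution as long as its index is at most $\eta_0$. Consequently
$$0\le J(Q^{\eta'})-J(Q^\eta)\le\frac{2\pi(Q)}\lambda\log\frac\eta{\eta'},\qquad0<\eta'\le\eta\le\eta_0. \tag{14}$$

(5) *Conclusion of (a).* We have
$$\Phi(z_*-\varepsilon)=\int_0^T\pi(h_t)\,dt-\int_0^T\pi(w_t)\,dt+J(v_T).$$
By (12), $v_T$ lies between $(h_T-\varepsilon g_T)^+$ and $h_T-e^{-C_1\eta}\varepsilon g_T$. These functions converge uniformly to $Q^\eta$ and $Q^{\eta\exp(-C_1\eta)}$. Put $\theta=\pi(Q)/\lambda$ and
$$F(\varepsilon)=\Phi(z_*-\varepsilon)-\int_0^{\tau(\varepsilon)}\pi(h_t)\,dt .$$
By (11), (12) and (14), every limit point of $F(\varepsilon)$ as $\varepsilon\downarrow0$ is within $C\eta$ of $J(Q^\eta)-\theta\log(1/\eta)$. Neither $F$ nor $C$ depends on $\eta$, which is arbitrarily small. So $F(\varepsilon)$ has a finite limit. With the first part of (11), this gives
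$$\Phi(z_*-\varepsilon)-\Phi(z_*-k\varepsilon)\to\theta\log k\qquad\text{for every }k>0.$$
Since $\Phi$ is convex, letting $k\to1$ from both sides yields $\varepsilon\Phi'(z_*-\varepsilon)\to\theta$. Lemma 3 proves (a).

(6) *Proof of (b).* Under assumption 4(a), $\|h_t-Q\|_\infty$ is integrable in $t$. So $\tau(\varepsilon)-\lambda^{-1}\log(1/\varepsilon)$ converges by (10), and $\int_0^\infty\pi(h_t-Q)dt$ converges. Hence $\Phi(z_*-\varepsilon)-\theta\log(1/\varepsilon)$ has a finite limit, and $\ell$ has a finite positive limit.

By scaling and uniqueness, $Q(x)=(\alpha/\beta)Q_d(\sqrt{2\alpha}(x-x_B))$ for some $x_B$, and $\lambda=\alpha\lambda_d$. A point symmetry of $B$ is inherited by $h$, hence by $Q$. For $d=1$ we have $Q_1(x)=\frac32\operatorname{sech}^2(x/2)$. The positive function $\phi(x)=\operatorname{sech}^3(x/2)$ satisfies $\phi''-\phi+2Q_1\phi=\frac54\phi$. So $\lambda_1=5/4$, which gives (3). $\square$

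### 4.3. Proof of theorem 2

As before, $0<z_*<\infty$. We bound $\Phi(z)$ for $0<z<z_*$, with constants independent of $z$. If $B$ is a ball, we take its centre as the origin. By lemma 5 and parabolic regularity, $v=v^z$ and its derivatives have Gaussian decay in $x$, locally uniformly in $t>0$. This justifies the integrations by parts below.

(1) Differentiating $\mathcal E(k^2v(k\,\cdot))$ at $k=1$ gives the Pohozaev identity
$$(d-6)\mathcal E(v)+\alpha\|v\|^2=\langle\dot v,\,x\cdot\nabla v+2v\rangle .$$
For $t\ge t_0$ both terms on the left are non-negative. Let $I_T$ be the integral of the left side over $[t_0,T]$. By the Cauchy–Schwarz inequality and lemma 6,
$$I_T^2\le CI_T+C\int_{t_0}^T\!\!\int|x|^2|\nabla v|^2 .$$
On the other hand,
$$\frac d{dt}\int|x|^2v^2=-\int|x|^2|\nabla v|^2+d\,\|v\|^2+2\int|x|^2(\beta v-\alpha)v^2,$$
and $\int|x|^2v_{t_0}^2\le C$. Therefore
$$I_T^2\le C(1+I_T+M_T),\qquad M_T=\int_{t_0}^T\!\!\int|x|^2(\beta v-\alpha)^+v^2. \tag{15}$$

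(2) We claim that $M_T\le C(1+I_T)$. The integrand vanishes for $|x|\ge R_1$. If $d\ge7$, then (9) and lemma 6 give
$$M_T\le R_1^2\int_{t_0}^T\!\!\int\beta v^3=R_1^2\int_{t_0}^T\big(6\mathcal E(v)+3\langle v,\dot v\rangle\big)dt\le C(1+I_T).$$

If $B$ is a ball, we use the method of Kaplan (1963). Fix $x\ne0$. Let $\phi$, with $\int\phi=1$, be the first Dirichlet eigenfunction of $-\frac12\Delta$ in the ball of radius $|x|$ about 0. Its eigenvalue has the form $c_d|x|^{-2}$. By Jensen's inequality, $y(t)=\int\phi v_t$ satisfies
$$y'\ge\beta y^2-(\alpha+c_d|x|^{-2})y .$$
As $y$ does not explode, $\beta y\le\alpha+c_d|x|^{-2}$. By lemma 5, $v_t(x)\le y(t)$. So $|x|^2(\beta v-\alpha)\le c_d$, and $M_T\le c_dI_T/\alpha$.

(3) Now (15) gives $I_T\le C$ for all $T$, hence $\int_0^\infty\|v_t\|^2dt\le C$. Integrating (5) over space and time,
$$\alpha\int_0^\infty\!\!\int v_t=z|B|+\beta\int_0^\infty\|v_t\|^2dt\le C.$$
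Since $r$ is bounded, $\Phi(z)\le C$. By monotone convergence $Es_*^N<\infty$, which excludes (i) and (ii).

The largest family proportion is at least the sum of the squared proportions. Given $N=n$, this sum has mean $1-\omega_n$. Lemma 4 thus provides the asserted sequence, which excludes (iii). $\square$

### 4.4. Proof of theorem 3

Recall that $\xi$ has a symmetric, continuous, strictly positive transition density with respect to $\mu$ (Itô & McKean, 1965, sect. 4.11).

(1) The ratio $z_0=\alpha/\beta=p_0/p_2-1$ is constant. For $z=z_0(1-\varepsilon)$, $0<\varepsilon<1$, write $v^z=z_0(1-w)$. Then
$$\partial_tw=Aw+\alpha w(1-w),\qquad w_0=\varepsilon. \tag{16}$$
We have $\varepsilon\le w\le1$. Since $1-w$ solves the linear equation with potential $-\alpha w$, it decays exponentially, and $\Phi(z)<\infty$.

Let $L_tf$ be the solution of the linear equation with potential $\alpha(1-2w)$ and initial value $f$. Applying (6) to difference quotients gives
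$$\partial_\varepsilon w_t=L_t1,\qquad\partial_tw_t=\varepsilon(1-\varepsilon)L_t\alpha .$$
In particular $w$ increases in $t$, and for $u\geq0$
$$(z_0-z)\Phi'(z)=z_0\,\varepsilon\int_0^\infty\pi(L_t1)\,dt,\qquad\varepsilon\int_u^\infty\pi(L_t\alpha)\,dt=\frac{\pi(1-w_u)}{1-\varepsilon}. \tag{17}$$
For $u=0$ the last expression equals $c$. We shall prove that
$$\varepsilon\int_0^\infty\pi\big(|L_t(\alpha-\lambda)|\big)\,dt\to0\qquad\text{as }\varepsilon\downarrow0. \tag{18}$$
Then $(z_0-z)\Phi'(z)\to z_0c/\lambda$. So $z_*=z_0$, and lemma 3 gives the theorem.

(2) Write $\|f\|_\psi=\mu(|f|\psi)$. By symmetry, $\mu(\psi T_tf)=e^{\lambda t}\mu(\psi f)$. Integrating the identity $T_t1=1+\int_0^tT_u\alpha\,du$ against $\psi\mu$ gives $\mu((\alpha-\lambda)\psi)=0$. In particular $\lambda\ge\alpha_0$.

The Markov semigroup $f\mapsto e^{-\lambda t}T_t(\psi f)/\psi$ is irreducible, and symmetric with respect to the finite measure $\psi^2\mu$. By the spectral theorem it converges strongly to the mean in $L^2(\psi^2\mu)$, hence also in $L^1(\psi^2\mu)$. Taking $f=(\alpha-\lambda)/\psi$, we obtain
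$$e^{-\lambda K}\|T_K(\alpha-\lambda)\|_\psi\to0\qquad\text{as }K\to\infty .$$

Put $\tau=\lambda^{-1}\log(1/\varepsilon)$. For fixed $K$, $L_K(\alpha-\lambda)\to T_K(\alpha-\lambda)$ uniformly as $\varepsilon\downarrow0$. For $t\ge K$ we have $|L_t(\alpha-\lambda)|\le T_{t-K}|L_K(\alpha-\lambda)|$. Also $\pi\le C\psi\mu$. Hence, for fixed $u$,
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\int_0^{\tau+u}\pi\big(|L_t(\alpha-\lambda)|\big)dt\le Ce^{\lambda u}e^{-\lambda K}\|T_K(\alpha-\lambda)\|_\psi .$$
As $K$ is arbitrary, the left side is 0. Since $|\alpha-\lambda|\le C\alpha$, (17) reduces (18) to
$$\lim_{u\to\infty}\limsup_{\varepsilon\downarrow0}\pi(1-w_{\tau+u})=0. \tag{19}$$

(3) Let $\tilde w\le w$ solve the equation in (16) with initial value $\varepsilon\min(1,\psi)$. Then $\tilde w_t\le\varepsilon e^{\lambda t}\psi$ and $\tilde w_t=T_t\tilde w_0-\int_0^tT_{t-u}(\alpha\tilde w_u^2)du$. As $\psi\in L^3(\mu)$,
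$$\|w_t\|_\psi\ge\|\tilde w_t\|_\psi\ge c_1\varepsilon e^{\lambda t}-C(\varepsilon e^{\lambda t})^2,\qquad c_1>0 .$$
Choose $t\le\tau$ such that $\varepsilon e^{\lambda t}$ is a small constant. By monotonicity in $t$, $\|w_\tau\|_\psi$ is bounded away from 0 as $\varepsilon\downarrow0$. Since $w\le1$ and $\psi\mu$ is finite, the same holds for $\mu(1_Iw_\tau)$ with a fixed compact interval $I$. Thus $w_t\ge P_1w_\tau\ge c_2>0$ on $I$ for all $t\ge\tau+1$. By (6),
$$1-w_{\tau+1+u}(x)\le E_x\exp\Big(-\alpha_0c_2\int_0^u1_I(\xi_t)\,dt\Big).$$
The right side does not depend on $\varepsilon$, and by recurrence it tends to 0 as $u\to\infty$. This proves (19). $\square$

## 5. Concluding remarks

For homogeneous branching Brownian motion and a ball, the classical description of a crowd holds if and only if $d\le5$. Dimension six is the one in which the quadratic non-linearity is critical for the Sobolev embedding. For local counts, $s_*$ is determined by the threshold of (4), and we have no closed form for it.

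Theorem 2 shows domination by one family only along a subsequence, and for $d=6$ only in balls. We expect that both restrictions can be removed, but we have not proved this.

Binary reproduction is essential for our proof of theorem 4, since the invariant discs come from the quadratic form of (4). Other reproduction laws would require a different route to local asymptotics.

## References

- Arratia, R., Barbour, A. D. & Tavaré, S. (2003). *Logarithmic combinatorial structures: a probabilistic approach*. European Mathematical Society, Zürich.
- Brezis, H., Cazenave, T., Martel, Y. & Ramiandrisoa, A. (1996). Blow up for $u_t-\Delta u=g(u)$ revisited. *Adv. Differential Equations* **1**, 73–90.
- Cazenave, T. & Lions, P.-L. (1984). Solutions globales d'équations de la chaleur semi linéaires. *Comm. Partial Differential Equations* **9**, 955–978.
- Chang, S.-M., Gustafson, S., Nakanishi, K. & Tsai, T.-P. (2007). Spectra of linearized operators for NLS solitary waves. *SIAM J. Math. Anal.* **39**, 1070–1111.
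- Cortázar, C., del Pino, M. & Elgueta, M. (1999). The problem of uniqueness of the limit in a semilinear heat equation. *Comm. Partial Differential Equations* **24**, 2147–2172.
- Deuschel, J.-D. & Rosen, J. (1998). Occupation time large deviations for critical branching Brownian motion, super-Brownian motion and related processes. *Ann. Probab.* **26**, 602–643.
- Donnelly, P. & Joyce, P. (1989). Continuity and weak convergence of ranked and size-biased permutations on the infinite simplex. *Stochastic Process. Appl.* **31**, 89–103.
- Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theoret. Population Biol.* **3**, 87–112.
- Feehan, P. M. N. & Maridakis, M. (2020). Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces. *J. Reine Angew. Math.* **765**, 35–67.
- Feireisl, E. & Petzeltová, H. (1997). Convergence to a ground state as a threshold phenomenon in nonlinear parabolic equations. *Differential Integral Equations* **10**, 181–196.
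- Feller, W. (1971). *An introduction to probability theory and its applications*, vol. II, 2nd edn. Wiley, New York.
- Gidas, B., Ni, W.-M. & Nirenberg, L. (1981). Symmetry of positive solutions of nonlinear elliptic equations in $\mathbb R^n$. *Adv. Math. Suppl. Stud.* **7A**, 369–402.
- Guo, J.-S., Ninomiya, H., Shimojo, M. & Yanagida, E. (2013). Convergence and blow-up of solutions for a complex-valued heat equation with a quadratic nonlinearity. *Trans. Amer. Math. Soc.* **365**, 2447–2467.
- Hammer, M., Höpfner, R. & Berg, T. (2019). Ergodic branching diffusions with immigration: properties of invariant occupation measure, identification of particles under high-frequency observation, and estimation of the diffusion coefficient at nonparametric rates. arXiv:1905.02656.
- Höpfner, R., Hoffmann, M. & Löcherbach, E. (2002). Non-parametric estimation of the death rate in branching diffusions. *Scand. J. Statist.* **29**, 665–692.
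- Itô, K. & McKean, H. P. (1965). *Diffusion processes and their sample paths*. Springer, Berlin.
- Kaplan, S. (1963). On the growth of solutions of quasi-linear parabolic equations. *Comm. Pure Appl. Math.* **16**, 305–330.
- Kendall, D. G. (1948). On some modes of population growth leading to R. A. Fisher's logarithmic series distribution. *Biometrika* **35**, 6–15.
- Kingman, J. F. C. (1975). Random discrete distributions. *J. Roy. Statist. Soc. Ser. B* **37**, 1–22.
- Kwong, M. K. (1989). Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$. *Arch. Rational Mech. Anal.* **105**, 243–266.
- Langer, J. S. (1967). Theory of the condensation point. *Ann. Physics* **41**, 108–157.
- Liu, J.-G. & Pego, R. L. (2016). On generating functions of Hausdorff moment sequences. *Trans. Amer. Math. Soc.* **368**, 8499–8518.
- Öz, M. (2020). Large deviations for local mass of branching Brownian motion. *ALEA Lat. Am. J. Probab. Math. Stat.* **17**, 711–731.
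- Quittner, P. & Souplet, P. (2019). *Superlinear parabolic problems*, 2nd edn. Birkhäuser, Cham.
- Rudin, W. (1973). Limits of ratios of tails of measures. *Ann. Probab.* **1**, 982–994.
- Sawyer, S. (1976). Branching diffusion processes in population genetics. *Adv. Appl. Probab.* **8**, 659–689.
- Tavaré, S. (1987). The birth process with immigration, and the genealogical structure of large populations. *J. Math. Biol.* **25**, 161–168.

## 6. Appendix

*Proof of lemma 5.* Here constants may depend on $z$.

(1) Choose $z_1\in(z,z_*)$. By (5), every non-negative solution satisfies
$$v_{t+u}\ge e^{-u\|\alpha\|_\infty}P_uv_t. \tag{20}$$
The measure $\pi P_1$ has a positive density. So $\Phi(z_1)<\infty$ implies that $v_t^{z_1}(x)<\infty$ for almost all $(t,x)$. By lemma 2, $v=v^z$ is essentially bounded, and by (5) it is bounded.

(2) Grant assumption 4(a) and fix $x\ne y$. Let $\Pi$ be the open half-space of points closer to $y$ than to $x$. Let $\bar v$ be the reflection of $v$ in $\partial\Pi$. Then $v-\bar v$ solves a linear equation with bounded potential, and vanishes on $\partial\Pi$. If $|x|\ge|y|+2R$, then $B\subset\overline\Pi$. If $B$ is a centred ball and $|x|\ge|y|$, then its centre lies in $\overline\Pi$. In both cases $v_0\ge\bar v_0$ on $\Pi$. The maximum principle gives $v_t(y)\ge\bar v_t(y)=v_t(x)$.

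(3) Since $v$ is bounded, $v_{t+1}\le CP_1v_t$ by (6). For $x$ in a compact set $K$ and $x'\in\operatorname{supp}\pi$, the Gaussian kernels satisfy $P_1(x,\cdot)\le CP_2(x',\cdot)$. With (20), this gives $\sup_Kv_{t+1}\le C\pi(v_{t+2})$, which is integrable in $t$. Under assumption 4(b) take $K=\operatorname{supp}\beta$. Under assumption 4(a) take $K=\{|x|\le2R\}$, and use step (2) with $y=0$. In both cases $\int_0^\infty\|\beta v_t\|_\infty dt<\infty$, and (6) gives the asserted bound. $\square$

*Proof of lemma 6.* Comparison with $y'=\|\beta\|_\infty y^2$ gives $t_0>0$ such that $v^z\le2z_*$ on $[0,t_0]$. So $v_t\le CP_t1_B$ there, and the smoothing property of the heat semigroup gives $\mathcal E(v_{t_0})\le C$.

By (9) the energy decreases, and by lemma 5, $\int\beta v_t^3\to0$. Hence $\mathcal E(v_t)\ge0$ and $\int_{t_0}^\infty\|\dot v\|^2dt\le\mathcal E(v_{t_0})$. Again by (9),
$$\frac d{dt}\|v\|^2=D(v)-6\mathcal E(v)\ge\alpha_0\|v\|^2-6\mathcal E(v_{t_0}),\qquad t\ge t_0.$$
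As $\|v_t\|\to0$, the right side can never be positive. So $\|v_t\|\le C$, and
$$D(v)=6\mathcal E(v)+2\langle v,\dot v\rangle\le C(1+\|\dot v\|).$$
The last assertion is obvious under assumption 4(b). Under assumption 4(a) it follows from lemma 5, which gives $v_t(x)^2\operatorname{vol}\{y:|y|\le|x|-2R\}\le\|v_t\|^2$. $\square$

*Proof of lemma 7.* (1) We bound $v=v^z$ uniformly in $z<z_*$. Put $w=v^{3/2}$ and $Y=\int v^3=\|w\|^2$. The Gagliardo–Nirenberg inequality gives $\|w\|_3\le C\|\nabla w\|^{d/6}\|w\|^{1-d/6}$. With the inequalities of Hölder and Young,
$$Y'\le-\tfrac43\|\nabla w\|^2+3\|\beta v\|_3\|w\|_3^2\le C\|\beta v\|_3^{6/(6-d)}\,Y.$$
Here $6/(6-d)\le6$ because $d\le5$. For $t\ge t_0$ we have $\mathcal E(v)\ge0$, so
$$\|\beta v\|_3^3\le C\int\beta v^3\le CD(v)\le C(1+\|\dot v\|).$$
Hence $(\log Y)'\le C(1+\|\dot v\|^2)$.

By Sobolev's inequality, $Y\le CD(v)^{3/2}$. So by lemma 6 every unit interval in $[t_0,\infty)$ contains a time at which $Y\le C$, and $Y\le C$ on $[0,t_0]$. Integrating the bound on $(\log Y)'$ gives $Y\le C$ at all times.

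Since $\|P_uf\|_\infty\le Cu^{-d/6}\|f\|_3$, there is $\delta\in(0,t_0]$, independent of $z$, such that
$$\sup_{t,x}E_x\int_0^{\delta\wedge t}2(\beta v_{t-u})(\xi_u)\,du\le\tfrac12 .$$
By Khasminskii's lemma, the exponential of this integral has mean at most 2. Now (6) and the Cauchy–Schwarz inequality give
$$v_t^2\le2P_\delta(v_{t-\delta}^2)\le C\|v_{t-\delta}\|^2\le C,\qquad t\ge\delta .$$
So $h=\sup_{z<z_*}v^z$ is bounded.

(2) By lemma 6, $\dot h\le\frac12\Delta h-\frac12\alpha_0h$ on $\{|x|>R_1\}$. Comparison with exponentials on half-spaces gives $h_t(x)\le Ce^{-\sqrt{\alpha_0}|x|}$. By parabolic smoothing, the orbit $\{h_t:t\ge1\}$ is uniformly Lipschitz and bounded in $H^{3/2}$. It is therefore relatively compact in $H^1\cap C_0$. On its closure the $L^2$, $H^1$ and uniform topologies agree.

The energy is bounded on the orbit, so $\int_1^\infty\|\dot h\|^2dt<\infty$. Along some sequence of times, $h_t$ thus converges to a critical point $Q\ge0$ of $\mathcal E$, that is, a solution of (2). Suppose $Q=0$. Then $\|h_t\|_\infty<\delta_0$ for some $t$, and the same holds for $v_t^z$ with some $z>z_*$. By (7), $\Phi(z)<\infty$, which is impossible. So $Q\ne0$, and $Q>0$ by (6).

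(3) We use the Łojasiewicz–Simon inequality (Feehan & Maridakis, 2020, th. 1). It states that if $\mathcal E$ is analytic on $H^1$, and its Hessian at a critical point $Q$ is Fredholm of index 0 from $H^1$ to $H^{-1}$, then for some $\vartheta\in[1/2,1)$
$$|\mathcal E(f)-\mathcal E(Q)|^\vartheta\le C\|\mathcal E'(f)\|_{H^{-1}}\qquad\text{for }f\text{ near }Q\text{ in }H^1. \tag{21}$$
Here $\mathcal E$ is a continuous polynomial on $H^1$, and $\mathcal E''(Q)$ is a compact perturbation of the isomorphism $-\frac12\Delta+\alpha$. So (21) applies.

Put $e(t)=\mathcal E(h_t)-\mathcal E(Q)$, which decreases to 0. If $e$ reaches 0, then $h=Q$ from that time on. Otherwise, (9) and (21) give $\|\dot h\|\le-C(e^{1-\vartheta})'$ while $h_t$ is in a small $L^2$-neighbourhood of $Q$. Start at a time at which $\|h_t-Q\|$ and $e(t)$ are small enough. Then the orbit never leaves this neighbourhood, it has finite length, and $\|h_t-Q\|\le Ce(t)^{1-\vartheta}\to0$. By step (2), the convergence is uniform.

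(4) Under assumption 4(a), the kernel of $\mathcal E''(Q)$ is spanned by the partial derivatives of $Q$. For $f$ near $Q$, choose a nearby translate $\tilde Q$ of $Q$ such that $f-\tilde Q$ is orthogonal to the kernel of $\mathcal E''(\tilde Q)$. Then
$$\|f-\tilde Q\|_{H^1}\le C\|\mathcal E'(f)\|_{H^{-1}},\qquad|\mathcal E(f)-\mathcal E(Q)|\le C\|f-\tilde Q\|_{H^1}^2 .$$
So (21) holds with $\vartheta=1/2$, and $e'\le-e/C$ for large $t$. Hence $\|h_t-Q\|$ decays exponentially. By the uniform Lipschitz bound, so does $\|h_t-Q\|_\infty$. $\square$
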